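# Counting Linear Extensions with Sublinear Randomness: Soft Walls and Sparse Defects

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear extensions of an $n$-element partial order can be approximated in randomized polynomial time, but the known schemes need at least linearly many random bits. We give a scheme that, for every partial order, returns an $(\epsilon,\delta)$-approximation in polynomial time using only $n^{5/6}\,\mathrm{polylog}(n/\epsilon)+O(\log\delta^{-1})$ random bits. Trying all seeds yields a deterministic $(1+\epsilon)$-approximation in time $2^{n^{5/6}\mathrm{polylog}(n/\epsilon)}$. For inverse-polynomial $\epsilon$, this lowers the best previous deterministic exponent, $n^{1-o(1)}$, by a polynomial factor. The randomized scheme saves randomness rather than time: its running time is a polynomial of much higher degree than that of earlier schemes.

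## 1 Introduction

A linear extension of a partially ordered set, or *poset*, is a ranking of its elements that respects all the given comparisons. Counting the linear extensions is #P-complete (Brightwell and Winkler 1991), and the known algorithms with worst-case guarantees fall into two groups.

Randomized algorithms approximate the count in polynomial time (Dyer, Frieze, and Kannan 1991; Brightwell and Winkler 1991; Banks et al. 2017). Talvitie et al. (2018, Proposition 1) obtain an $(\epsilon,\delta)$-approximation for $n$ elements in $O(\epsilon^{-2}n^5\log^2 n\log\delta^{-1})$ expected time. Later work has produced better practical schemes (Talvitie and Koivisto 2024), samplers that use fewer random bits (Huber 2025), and an $O(n^2\log n)$-time sampler, which also accelerates counting (Wang 2026). All these methods generate entire random linear extensions, or random points of the associated polytope. Even one linear extension can take $\log_2 n!$ bits to specify, and a generator for space-bounded computation (Nisan 1992) reduces the total randomness only to about that amount.

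Deterministic algorithms are much weaker. In polynomial time, graph entropy determines the count within a factor of $2^{O(n)}$ (Kahn and Kim 1995). Exact counting has recently been brought below $2^n$ (Oka 2026) and then to $2^{O(n(\log\log n)^2/\sqrt{\log n})}$ time (Tandon 2026). We know of no published deterministic bound of the form $2^{n^{1-c}}$, with constant $c>0$, even for approximation within a factor of two.

In this work we strengthen the approximation guarantee of Talvitie et al. in the direction of derandomization. For every poset we obtain the same accuracy and confidence, in time polynomial in $n$, $\epsilon^{-1}$, and $\log\delta^{-1}$, with
$$n^{5/6}\,\mathrm{polylog}(n/\epsilon)+O(\log\delta^{-1})$$
random bits (Proposition 4). A deterministic scheme with exponent $n^{5/6}\,\mathrm{polylog}(n/\epsilon)$ follows (Proposition 5). We do not retain the degree of their running time bound.

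The count is proportional to the volume of a polytope, but no general volume algorithm can give these results. With only a membership oracle, deterministic approximation needs $2^{\Omega(n)}$ queries (Elekes 1986), so a polynomial-time scheme needs $\Omega(n)$ random bits. Known pseudorandom generators for polytopes (O'Donnell, Servedio, and Tan 2019) do not suffice either, since their error is additive and our volume can be as small as $1/n!$.

Our scheme has two layers. First, we show that when the facets of a polytope are replaced by soft walls, a Langevin sampler can be driven by noise of limited independence. Second, we write the volume as a sum of such soft integrals, indexed by short descriptions of the places where a point comes close to a facet. A Markov chain on these descriptions needs little memory, and hence little randomness.

We borrow several ideas. Building the noise from many small pieces of limited independence is due to Kane (2011). The descriptions are auxiliary variables in the manner of Edwards and Sokal (1988), and our use of a random subset follows Clarkson (1987).

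Section 2 fixes notation and states the tools we cite. Section 3 treats soft integrals, Section 4 reduces the volume to them, and Section 5 assembles the scheme.

## 2 Preliminaries

Let $P=(A,\prec)$ be an explicitly given poset with $n\ge2$ elements and $\ell(P)$ linear extensions. For $0<\epsilon,\delta\le1/2$, an estimate $\bar\ell$ is an *$(\epsilon,\delta)$-approximation* if $(1+\epsilon)^{-1}<\bar\ell/\ell(P)<1+\epsilon$ with probability at least $1-\delta$. We count bit operations and fair coin flips, both in the worst case.

For a sufficiently large absolute constant $R_0$, put
$$R=\max\{\lceil n/\epsilon\rceil,R_0\},\qquad L=\lceil\ln^2R\rceil,\qquad M=R^3,\qquad N=\lceil n^{1/6}\rceil .$$
A quantity is *polynomial* if it is $R^{O(1)}$ and *negligible* if it is $e^{-\Omega(L)}$. A polynomial times a negligible quantity is negligible. The notation $\tilde O$ hides powers of $L$.

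### Soft Walls

Define the convex decreasing function $\varphi(t)=M\ln(1+e^{-t})$. It satisfies
$$\varphi(t)\ge M/4\ \text{ for }t\le1,\qquad \varphi(t)\le Me^{-t},\qquad |\varphi'|\le\min\{M,\varphi\}.\tag{1}$$
We have $\varphi''(t)=M/(4\cosh^2(t/2))$. For complex $w$ with $|w|\le1$, the bound $|\cosh((t+w)/2)|\ge e^{-1/2}\cos(1/2)\cosh(t/2)$ gives $|\varphi''(t+w)|\le4\varphi''(t)$. By Cauchy's estimate,
$$|\varphi^{(k+2)}|\le4\,k!\,\varphi''\le M\,k!\qquad(k\ge0).\tag{2}$$

Adjoin to $P$ a least element $\hat0$ and a greatest element $\hat1$, with fixed coordinates $x_{\hat0}=0$ and $x_{\hat1}=1$. A *constraint* is a pair $e=(u,v)\ne(\hat0,\hat1)$ with $u\prec v$, and its *slack* is $s_e=x_v-x_u$. There are at most $2n^2$ constraints. The *order polytope* $K_P\subseteq[0,1]^A$ consists of the points with nonnegative slacks, and its volume is $\ell(P)/n!$ (Stanley 1986).

With $h_0=R^{-6}$, define on the cube the log-concave function
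$$f_P(x)=\exp\Big(-\sum_e\varphi(s_e/h_0)\Big),\qquad Z_P=\int_{[0,1]^A}f_P .$$
We have $f_P\le1$ everywhere, and $f_P\le e^{-M/4}$ wherever some slack is at most $h_0$. The points whose sorted coordinates, including 0 and 1, are at least $Lh_0$ apart form a fraction $(1-(n+1)Lh_0)^n\ge1-2R^{-3}$ of $K_P$. At these points $1-f_P$ is negligible. Since $n!\,e^{-M/4}$ is also negligible,
$$|n!\,Z_P/\ell(P)-1|\le R^{-2}.\tag{3}$$

### Standard Tools

**Langevin sampling.** Suppose $I\preceq\nabla^2V\preceq\Lambda I$ on $\mathbb R^d$ and $\tau\le1/\Lambda$. Let $X_{j+1}=X_j-\tau\nabla V(X_j)+\sqrt{2\tau}\,\xi_j$, with independent standard Gaussian vectors $\xi_j$. The Wasserstein-2 distance from the law of $X_J$ to the density proportional to $e^{-V}$ is at most $(1-\tau)^J$ times the initial distance, plus $2\Lambda\sqrt{\tau d}$ (Dalalyan and Karagulyan 2019, Theorem 1).

**Hermite expansions.** Let $F=\sum_iF_i$ be the decomposition by Hermite degree of a smooth function of a standard Gaussian vector. Then $\sum_{i\ge k}\|F_i\|_2^2\le\mathbb E|\nabla^kF|^2/k!$, where a tensor carries the Euclidean norm of its entries. Also $\|F_k\|_p\le p^{k/2}\|F_k\|_2$ for $p\ge2$ (Janson 1997).

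**Poincaré inequality.** Every log-concave distribution on $[0,1]^n$ satisfies $\operatorname{Var}G\le O(n)\,\mathbb E|\nabla G|^2$ for Lipschitz $G$ (Lovász and Simonovits 1993, with Cheeger's inequality).

**Estimating a mean.** The mean of a function $\{0,1\}^s\to[0,1]$ can be estimated within $\eta$, with failure probability $\gamma$, in polynomial time using $O(\eta^{-2}\log\gamma^{-1})$ evaluations and $O(s+\log\gamma^{-1})$ random bits (Bellare, Goldreich, and Goldwasser 1993).

**Bounded memory.** A polynomial-time generator with seed length $O((s+\log T)\log T)$ fools, within $1/100$, every procedure that reads $T$ random bits once and retains at most $s$ bits between reads. The computation between reads is unrestricted (Nisan 1992).

## 3 Integrating over Soft Walls

In this section we estimate $\mathbb E\,e^{-\Phi(z)}$ for a standard Gaussian $z\in\mathbb R^d$, where
$$\Phi(z)=\sum_{e=1}^m\varphi(\psi_e(z)),\qquad\psi_e(z)=\langle a_e,z\rangle+c_e,\qquad|a_e|\le\lambda .\tag{4}$$
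We assume that $\lambda\ge1$ and that $d$, $m$, $\lambda$, and $|c_e|$ are polynomial. The seed length will be $\tilde O(\lambda^2)$, however the walls are arranged.

### The Langevin Estimator

For $0<\beta\le1$, let $V(z)=|z|^2/2+\beta\Phi(z)$ and $\nu_\beta\propto e^{-V}$. Then
$$-\ln\mathbb E\,e^{-\Phi(z)}=\int_0^1\mathbb E_{\nu_\beta}\Phi\;d\beta .$$
The integrand is nonnegative, nonincreasing, and polynomially bounded. A Riemann sum with polynomially many terms therefore has error at most $R^{-5}$.

We have $I\preceq\nabla^2V\preceq\Lambda I$ for $\Lambda=1+mM\lambda^2$. The function $\Phi$ is $mM\lambda$-Lipschitz, and $\nu_\beta$ has polynomial second moment. Start the Langevin iteration at $X_0=0$. For a suitable inverse-polynomial $\tau\le1/\Lambda$ and a polynomial $J$,
$$|\mathbb E\,\Phi(X_J)-\mathbb E_{\nu_\beta}\Phi|\le R^{-5}.$$
It remains to replace the noise $\xi=(\xi_0,\dots,\xi_{J-1})$ by a pseudorandom vector.

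### Derivatives with Respect to the Noise

Fix $\xi$, and abbreviate $\varphi^{(p)}_{ej}=\beta\varphi^{(p)}(\psi_e(X_j))$. The Hessian at step $j$ is $H_j=I+\sum_e\varphi''_{ej}a_ea_e^\top$. For a sequence of vectors $u=(u_0,\dots,u_J)$, put
$$\|u\|_*^2=\max\Big\{\max_j|u_j|^2,\ \sum_{j<J}\tau\,u_j^\top H_ju_j\Big\}.$$

**An energy estimate.** Suppose $u_0=0$ and $u_{j+1}=(I-\tau H_j)u_j+\tau H_j^{1/2}\eta_j$. Along an eigenvector of $H_j$ with eigenvalue $h$, this step is a convex combination of $u_j$ and $\eta_j/\sqrt h$, with weights $1-\tau h$ and $\tau h$. Convexity of the square gives
$$|u_{j+1}|^2\le|u_j|^2-\tau\,u_j^\top H_ju_j+\tau|\eta_j|^2 .$$
Summing over $j$,
$$\|u\|_*^2\le\sum_j\tau|\eta_j|^2.\tag{5}$$

**Higher derivatives.** For a $k$-tensor $w$ in the noise variables, let $u_j=\nabla^kX_j[w]$. Let $\alpha_k$ be the least number such that $\|u\|_*\le\alpha_k|w|$ for all $w$. The tensors $T^k_{ej}=\nabla^k\psi_e(X_j)$ then satisfy
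$$|T^k_{ej}|\le\lambda\alpha_k,\qquad\sum_{e,j}\tau\varphi''_{ej}\langle T^k_{ej},w\rangle^2\le\alpha_k^2|w|^2.\tag{6}$$

For $k=1$ the recursion is $u_{j+1}=(I-\tau H_j)u_j+\sqrt{2\tau}\,w_j$. As $H_j\succeq I$, estimate (5) gives $\alpha_1\le\sqrt2$.

For $k\ge2$ the chain rule gives
$$u_{j+1}=(I-\tau H_j)u_j-\tau\sum_e\varphi''_{ej}y_{ej}a_e,\qquad
y_{ej}=\sum_\pi\frac{\varphi^{(|\pi|+1)}_{ej}}{\varphi''_{ej}}\Big\langle\bigotimes_{C\in\pi}T^{|C|}_{ej},w\Big\rangle ,$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$ into at least two blocks. Since $H_j\succeq\sum_e\varphi''_{ej}a_ea_e^\top$, the forcing term equals $\tau H_j^{1/2}\eta_j$ with $|\eta_j|^2\le\sum_e\varphi''_{ej}y_{ej}^2$. By (5), it suffices to bound the norm $(\sum_{e,j}\tau\varphi''_{ej}y_{ej}^2)^{1/2}$.

Consider a partition with block sizes $k_1,\dots,k_p$. By (2), the ratio of derivatives is at most $4(p-1)!$ in absolute value. Let $w_{ej}$ be the contraction of $w$ with $T^{k_1}_{ej}$ along the first block. By the first bound in (6), the inner product is at most $|w_{ej}|\prod_{i\ge2}\lambda\alpha_{k_i}$ in absolute value. Applying the second bound in (6) to each slice of $w$ gives
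$$\sum_{e,j}\tau\varphi''_{ej}|w_{ej}|^2\le\alpha_{k_1}^2|w|^2 .$$
The triangle inequality now yields
$$\alpha_k\le\sum_\pi4(|\pi|-1)!\,\lambda^{|\pi|-1}\prod_{C\in\pi}\alpha_{|C|}.$$

Put $\gamma_k=\lambda\alpha_k/k!$. Counting partitions by their block sizes, we get $\gamma_1\le\sqrt2\lambda$ and
$$\gamma_k\le2\sum_{p\ge2}\ \sum_{k_1+\dots+k_p=k}\gamma_{k_1}\cdots\gamma_{k_p}.$$
The partial sums $\Gamma_k=\sum_{i\le k}\gamma_i(16\lambda)^{-i}$ thus obey $\Gamma_k\le\sqrt2/16+2\Gamma_{k-1}^2/(1-\Gamma_{k-1})$. By induction $\Gamma_k\le1/5$. Hence, if $F$ is a coordinate of $X_j$ or one of the values $\psi_e(X_j)$, then at every $\xi$
$$|\nabla^kF|\le k!\,(16\lambda)^k\qquad(k\ge1).\tag{7}$$

### Replacing the Noise

Let $B=\lceil(128\lambda L)^2\rceil$. Call a distribution *matching* if its moments of total degree less than $2L^2$ are those of the standard Gaussian.

**One small piece.** Fix an arbitrary vector $\xi^\circ$ and put $\xi=\xi^\circ+g/\sqrt B$. We compare a Gaussian $g$ with a matching $g$.

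Regard $F$ in (7) as a function of $g$. Its Hermite expansion satisfies, for $1\le k\le L$,
$$\Big(\sum_{i\ge k}\|F_i\|_2^2\Big)^{1/2}\le\sqrt{k!}\,\big(16\lambda/\sqrt B\big)^k\le\big(8\sqrt L\big)^{-k}.$$
Let $Y_j$ be the truncation of $X_j$ to Hermite degrees below $L$, and let $\bar\psi_{ej}$ be the Gaussian mean of $\psi_e(Y_j)$. For Gaussian $g$ we obtain
$$\|X_j-Y_j\|_2\le\sqrt d\,4^{-L},\qquad\|\psi_e(Y_j)-\bar\psi_{ej}\|_{2L}\le\sum_{k\ge1}(\sqrt2/8)^k\le\tfrac14.\tag{8}$$
The second bound concerns the mean of a polynomial of degree less than $2L^2$, so it also holds for matching $g$.

Replace $\varphi$, or $\varphi'$, by its Taylor polynomial of degree $L-1$ at $\bar\psi_{ej}$. By (2), the error at $t$ is at most $M|t-\bar\psi_{ej}|^L$. Thus each of $\varphi(\psi_e(Y_j))$ and $\varphi'(\psi_e(Y_j))$ is within $M4^{-L}$, in $L^2$, of a polynomial in $g$ of degree less than $L^2$. The same polynomials work for both distributions of $g$.

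The map $\Psi(z)=z-\tau\nabla V(z)$ is nonexpansive. Consider the residuals
$$\rho_j=Y_{j+1}-\Psi(Y_j)-\sqrt{2\tau}\,\xi_j .$$
For Gaussian $g$, the first bound in (8) shows that $\|\rho_j\|_2$ is negligible. Under both distributions, $\rho_j$ is negligibly close in $L^2$ to one polynomial of degree less than $L^2$, and this polynomial has the same $L^2$ norm under both. Hence $\|\rho_j\|_2$ is negligible for matching $g$ as well.

Nonexpansiveness gives $|X_J-Y_J|\le\sum_j|\rho_j|$. So, under both distributions, $\mathbb E\,\Phi(X_J)$ is negligibly close to $\mathbb E\,\Phi(Y_J)$, and therefore to the mean of one polynomial of degree less than $L^2$. The two values of $\mathbb E\,\Phi(X_J)$ thus differ negligibly, uniformly in $\xi^\circ$.

**The generator.** Take $\xi=B^{-1/2}(g_1+\dots+g_B)$ with independent matching vectors $g_b$. Replacing them one at a time by Gaussians shows that $\mathbb E\,\Phi(X_J)$ is negligibly close to its value under Gaussian noise.

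A vector is matching if its coordinates are $2L^2$-wise independent and follow the Gauss–Hermite quadrature distribution with $L^2$ nodes. We select the nodes using $2L^2$-wise independent strings of $\Theta(L)$ bits, which costs $O(L^3)$ random bits per vector. Appending independent random bits to these strings would give the exact quadrature weights, and it would change any selected node with only negligible probability. The nodes are $O(L)$ in absolute value, so $\Phi(X_J)$ is polynomially bounded and the effect on its mean is negligible. Rounding errors accumulate at most linearly, because $\Psi$ is nonexpansive.

Use the same noise for every $\beta$ in the Riemann sum. This gives a polynomially bounded function of $\tilde O(\lambda^2)$ bits whose mean is within $R^{-4}$ of $-\ln\mathbb E\,e^{-\Phi(z)}$. Estimating that mean as in Section 2 proves the following.

**Proposition 1.** *For $\Phi$ as in (4) and any $0<\gamma<1/2$, one can compute $\ln\mathbb E\,e^{-\Phi(z)}$ within $R^{-3}$, with failure probability at most $\gamma$, in time polynomial in $R$ and $\log\gamma^{-1}$, using $\tilde O(\lambda^2)+O(\log\gamma^{-1})$ random bits.*

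## 4 Sparse Descriptions

The walls of $f_P$ are too sharp for Proposition 1 to give a short seed. We therefore attach to each point $x$ a random description that records a few of its coordinates. Given the description, the other coordinates will meet only gentle walls.

### Anchors and Labels

**Anchors.** Number the elements $1,\dots,n$. Draw $\lceil2n/N\rceil$ independent uniform integers from $1,\dots,2^{\lceil\log_2n\rceil}$, and let $S$ be the set of elements drawn. We call these elements *anchors*. Any fixed set of $NL$ elements avoids $S$ with probability at most $e^{-L}$. For $v\in A\setminus S$ define
$$b_v=\max\{x_u:u\in S\cup\{\hat0\},\,u\prec v\},\qquad t_v=\min\{x_u:u\in S\cup\{\hat1\},\,v\prec u\},$$
$$r_v=\max\{t_v-b_v,\,h_0\},\qquad h_v=r_v/N^2 .$$
These quantities depend only on the anchor coordinates $x_S$.

**Reports.** Put $\zeta=R^{-25}$. Let $\kappa(t)=1-3t^2+2|t|^3$ for $|t|\le1$, and let $\kappa(t)=0$ otherwise. A *report* of $x_u$ takes the value $j\zeta$, for integer $j$, with probability $\kappa(x_u/\zeta-j)$. These probabilities sum to one, and at most two of them are nonzero. We will use the bound $(\kappa')^2\le12\kappa$.

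**Labels.** A *test of intensity $y$* fires with probability $1-e^{-y}$. Each $v\in A\setminus S$ performs the following tests, in a fixed order:

1. a *spring test* of intensity $\big(1+(x_v-b_v)^2/r_v^2\big)/N$;
2. for each constraint $e$ containing $v$, a *wall test* of intensity $\varphi(s_e/h_v)$.

If no test fires, the *label* $\omega_v$ is 0. Otherwise $v$ is a *defect*, and its label names the first test that fired and contains a report of $x_v$. For a wall test, the label also contains a report of the other endpoint, if that endpoint is in $A$. The label of an anchor is a report of its own coordinate.

All tests and reports use independent randomness, so the labels are independent given $x$. They belong to an alphabet $\Sigma$ of polynomial size that does not depend on $\prec$. We call $\omega=(\omega_v)_{v\in A}$ a *state* and write $p(\omega\mid x)$ for its probability. The *weight* of a state is
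$$W(\omega)=\int_{[0,1]^A}f_P(x)\,p(\omega\mid x)\,dx,\qquad\text{so that}\qquad\sum_\omega W(\omega)=Z_P .$$

**Regularity.** Write $p(\omega\mid x)=g_\omega(x)k_\omega(x)$, where $g_\omega$ is the probability of the test outcomes and $k_\omega$ that of the reports. A test that does not fire contributes $-y$ to $\ln g_\omega$. A test that fires contributes $\ln(1-e^{-y})$, whose gradient has norm at most $|\nabla y|/y$.

By (1) and $r_v\ge h_0$, each wall test contributes a gradient of norm $O(MN^2h_0^{-2})$, and each spring test one of norm $O(h_0^{-3})$. Summing, both $\ln g_\omega$ and $\ln(f_Pg_\omega)$ are $R^{20}$-Lipschitz on the cube.

Given the test outcomes, there are at most $2n$ reports. The logarithmic derivative of each has mean square at most $24/\zeta^2$. Consequently, for almost every $x$,
$$\sum_{\omega:\,p(\omega\mid x)>0}\frac{|\nabla_xp(\omega\mid x)|^2}{p(\omega\mid x)}\le R^{O(1)}.\tag{9}$$

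### The Number of Defects

For now let $x$ be uniform in $K_P$ and independent of $S$, and take $r_v=t_v-b_v$.

Call $x$ *covered* if every element with at least $NL$ successors in $A$ has an anchor among the $NL$ lowest of them, and likewise for the $NL$ highest predecessors. This fails with probability at most $2ne^{-L}$. Fix $S$ and values $x_S$ that extend to some covered point $x^*\in K_P$. We study the uniform distribution on the slice of $K_P$ with these anchor values.

**A box in the slice.** Consider a chain of non-anchors $v_1\prec\dots\prec v_k$. Its intervals $(b_{v_i},t_{v_i})$ all lie in $(b_{v_1},t_{v_k})$. We claim that any number $a$ lies in at most $2NL$ of them.

Among the chain elements whose intervals contain $a$, consider those with $x^*_{v_i}\le a$, and let $v$ be the least. If there were more than $NL$ of them, then $v$ would have $NL$ successors with coordinates at most $a$. Some anchor above $v$ would then have coordinate at most $a$, contradicting $a<t_v$. The elements with $x^*_{v_i}\ge a$ are treated symmetrically. With $\sigma_v=r_v/(2NL)$, the claim gives
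$$\sigma_{v_1}+\dots+\sigma_{v_k}\le t_{v_k}-b_{v_1}.\tag{10}$$

Let $z_v=\min_{w\succ v}x_w-x_v$ be the *upper gap* of a non-anchor $v$. The map from the non-anchor coordinates to $z$ is triangular and preserves volume. It is the transfer map of Stanley (1986), in the marked form of Ardila, Bliem, and Salazar (2011). Its inverse expresses $x_v$ as the minimum of $t_{v_k}-\sum_iz_{v_i}$ over the chains of non-anchors starting at $v$. The slice is therefore mapped onto
$$C=\Big\{z\ge0:\ \sum_iz_{v_i}\le t_{v_k}-b_{v_1}\text{ for every chain of non-anchors}\Big\}.$$
This body is convex and down-closed. By (10), it contains the box $Q=\prod_v[0,\sigma_v]$.

**Small gaps.** Put $\theta=2L^2/N$, so that $Lh_v=\theta\sigma_v$. Let $X$ count the non-anchors with $z_v\le\theta\sigma_v$. For a set $D$ of non-anchors, let $C_D$ consist of the points with $-\theta\sigma_v\le z_v<0$ for all $v\in D$ that belong to $C$ once these coordinates are replaced by zero.

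Since $C$ is down-closed,
$$\operatorname{vol}\{z\in C:z_v\le\theta\sigma_v\text{ for all }v\in D\}\le\operatorname{vol}C_D .$$
The sets $C_D$ are disjoint because their sign patterns differ. They lie in $C-\theta Q$, which is a translate of $C+\theta Q\subseteq(1+\theta)C$. Summing over $D$ gives
$$\mathbb E\,2^X\le(1+\theta)^n\le e^{2L^2n/N}.$$
By Markov's inequality, $X\le10L^2n/N$ except with negligible probability. The same holds for the gaps to the nearest predecessors, by reversing the order.

**Firing tests.** By (1), the probability that any wall test with $s_e>Lh_v$ fires is negligible. Any other wall test belongs to an element with a small upper or lower gap. Spring tests fire independently, each with probability at most $2/N$, so more than $10L^2n/N$ of them fire with only negligible probability.

Finally, draw $x$ from $f_P/Z_P$ instead. The points with some slack at most $h_0$ have negligible total mass. All other points lie in $K_P$ and satisfy $r_v=t_v-b_v$. By (3), their density is at most twice the uniform density, so the preceding bounds carry over.

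Call a state *sparse* if it has at most $q=\lceil30L^2n/N\rceil$ defects. Markov's inequality over the choice of $S$ gives the following.

**Proposition 2.** *Fix a poset $P$. Except with negligible probability over $S$, the sparse states carry all but a negligible fraction of $Z_P$.*

### Computing the Weights

Fix a state $\omega$ whose labels are valid for $P$; other states get weight zero. An element is *pinned* if $\omega$ contains a report of its coordinate, and *free* otherwise. All anchors and defects are pinned.

**Freezing the pinned coordinates.** The factor $k_\omega$ is a product of piecewise polynomials $k_v(x_v)$, one for each pinned $v$. Each $k_v$ is supported within distance $\zeta$ of any reported value of $x_v$. Freeze every pinned coordinate at one of its reported values, and let $U$ be the integral of $f_Pg_\omega$ over the free coordinates in the cube. The Lipschitz bound gives
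$$W(\omega)=e^{\pm R^{-4}}\,U\prod_{v\text{ pinned}}\int_0^1k_v .$$

Now $b_v$, $r_v$, and $h_v$ are constants. So is the probability of every test that fired, since all coordinates involved in it are pinned. The nonconstant factors are of two kinds:

- each free $v$ has a Gaussian factor $\exp\big(-(x_v-b_v)^2/(Nr_v^2)\big)$ from its spring test;
- there are at most $6n^2$ wall factors $\exp(-\varphi(s_e/h))$, coming from $f_P$ and from wall tests that did not fire.

**Dropping the sharp walls.** For a constraint $e$ with a free endpoint, let $h_e^*$ be the largest $h_v$ over its free endpoints. A free element has label 0, so the wall factor for $e$ with $h=h_e^*$ is present. Drop all wall factors for $e$ with $h<h_e^*/L$. Let $U'\ge U$ be the resulting integral, now taken over all real values of the free coordinates.

Suppose that $s_e>h_e^*$ for every such constraint. Then the point lies in the cube, and each dropped factor is at least $\exp(-Me^{-L})$. At every other point, some retained factor is at most $e^{-M/4}$ by (1), and the Gaussian factors have total integral at most $(\pi N)^{n/2}$. Therefore
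$$U\le U'\le e^{R^{-4}}U+e^{-M/5}.$$

Substitute $x_v=b_v+r_v\sqrt{N/2}\,z_v$ for each free $v$. Then $U'$ is an explicit constant times $\mathbb E\,e^{-\Phi(z)}$, with $\Phi$ of the form (4). A retained wall has $h\ge r_v/(LN^2)$ for each of its at most two free endpoints, so we may take
$$\lambda=LN^{5/2}.$$
The offsets $c_e$ are polynomial because $r_v\ge h_0$. The explicit constants can be evaluated to the required relative accuracy in polynomial time. Proposition 1 now applies.

**Proposition 3.** *Given $P$, $S$, $\omega$, and $0<\gamma<1/2$, one can compute a number $\tilde W(\omega)$ such that, with probability at least $1-\gamma$,*
$$e^{-R^{-2}}W(\omega)\le\tilde W(\omega)\le e^{R^{-2}}W(\omega)+e^{-M/6}.\tag{11}$$
*The time is polynomial in $R$ and $\log\gamma^{-1}$, and the number of random bits is $\tilde O(N^5)+O(\log\gamma^{-1})$.*

## 5 Markov Chain Monte Carlo on Descriptions

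We estimate $Z_P$ by a telescopic product over a sequence of posets, as Brightwell and Winkler (1991) do. Our samples, however, are sparse states rather than linear extensions.

### Fixing the Weights

Delete cover relations from $P$ one at a time, and reverse the resulting sequence. This gives posets $P_0,\dots,P_k=P$, with $k\le n^2/2$, where $P_0$ is an antichain and each $P_{i+1}$ adds one pair $u\prec v$ to $P_i$.

Since $P_{i+1}$ is transitive, every predecessor of $u$ in $P_i$ precedes $v$, and every successor of $v$ succeeds $u$. Exchanging $u$ and $v$ therefore maps the linear extensions of $P_i$ that put $v$ first injectively to those of $P_{i+1}$. Hence $\ell(P_{i+1})\ge\ell(P_i)/2$.

Draw one anchor set $S$ for all stages. Write $f_i$, $Z_i$, $p_i$, and $W_i$ for the quantities associated with $P_i$. There are $2^{\tilde O(n/N)}$ sparse states, so we may take $\log\gamma^{-1}=\tilde O(n/N)$ in Proposition 3 and reuse a single random string in all calls. By a union bound, the following hold together with probability at least $0.98$:

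- the conclusion of Proposition 2 holds for every $P_i$;
- inequality (11) holds for every stage and every sparse state.

Fix an anchor set and a string with these properties. Each $\tilde W_i$ is now a deterministic function, computable in polynomial time.

Call $\omega$ *admissible* at stage $i$ if it is sparse and $\tilde W_i(\omega)\ge e^{-M/7}$. By (11), admissible states satisfy $\tilde W_i=e^{\pm2R^{-2}}W_i$. The other states carry a negligible fraction of $Z_i$, by Proposition 2 and because there are only $R^{O(n)}$ states while $Z_i\ge1/(2\,n!)$.

Let $W_i^*$ equal $\tilde W_i$ on admissible states and zero elsewhere. Put $Z_i^*=\sum_\omega W_i^*(\omega)$ and $\pi_i^*=W_i^*/Z_i^*$. Then
$$Z_i^*=(1\pm3R^{-2})Z_i.\tag{12}$$

### Sampling States

The *Metropolis chain* for a weight function picks a uniform element and a uniform new label for it. It accepts the change with probability $\frac12\min\{1,\text{ratio of weights}\}$.

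**The spectral gap.** First use the exact weights $W_i$. Draw $x$ from $f_i/Z_i$ and then $\omega$ from $p_i(\cdot\mid x)$. For a function $F$ of the state, put $G(x)=\mathbb E[F\mid x]$. Then
$$\nabla G(x)=\sum_\omega\big(F(\omega)-G(x)\big)\nabla_xp_i(\omega\mid x).$$
By Cauchy–Schwarz and (9), $|\nabla G|^2\le R^{O(1)}\operatorname{Var}(F\mid x)$. The Poincaré inequality now gives
$$\operatorname{Var}F=\operatorname{Var}G+\mathbb E\operatorname{Var}(F\mid x)\le R^{O(1)}\,\mathbb E\operatorname{Var}(F\mid x).$$

The labels are independent given $x$, so the inequality of Efron and Stein (1981) applies. Writing $\omega_{-v}$ for the labels other than $\omega_v$,
$$\mathbb E\operatorname{Var}(F\mid x)\le\sum_v\mathbb E\operatorname{Var}(F\mid x,\omega_{-v})\le\sum_v\mathbb E\operatorname{Var}(F\mid\omega_{-v}).$$
Any two conditional probabilities satisfy $pp'\le\min\{p,p'\}$. Thus the last sum is at most $2n|\Sigma|$ times the Dirichlet form of the Metropolis chain. The spectral gap is therefore at least inverse-polynomial.

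**Staying among admissible states.** Let $\hat W_i$ equal $\tilde W_i$ on admissible states and $W_i$ elsewhere. It is within a factor of two of $W_i$ everywhere, so its Metropolis chain also has an inverse-polynomial gap. Every admissible state has stationary probability at least $e^{-M}$. Hence there is a polynomial $T$ such that, from any admissible start, $T$ steps bring this chain negligibly close to its stationary distribution. That distribution is negligibly close to $\pi_i^*$.

The algorithm runs the Metropolis chain for $W_i^*$. This chain can be coupled to agree with the chain for $\hat W_i$ until the latter enters an inadmissible state. Suppose that the start has a distribution bounded by $10N^2\pi_i^*$. By stationarity and a union bound over $T$ steps, the two chains then separate with negligible probability.

Consequently, polynomially many runs from one such start give samples whose joint distribution is negligibly close to that of independent draws from $\pi_i^*$.

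### The Telescopic Product

We compare consecutive stages by the acceptance ratio method of Bennett (1976).

When the pair $u\prec v$ is added, only the conditional distributions of $\omega_u$ and $\omega_v$ can change. An anchor's label distribution does not change at all. A non-anchor's spring test fires with probability at least $1/(2N)$ at both stages, and the label then has the same distribution. Hence, for every $x$,
$$\sum_\omega\min\{p_i(\omega\mid x),\,p_{i+1}(\omega\mid x)\}\ge\frac1{4N^2}.$$
As $f_{i+1}\le f_i$, it follows that $\sum_\omega\min\{W_i,W_{i+1}\}\ge Z_{i+1}/(4N^2)$.

Put $O_i=\sum_\omega\min\{W_i^*,W_{i+1}^*\}$. By (3), (12), and $\ell(P_{i+1})\ge\ell(P_i)/2$, both of the quantities
$$\mu_i^+=\frac{O_i}{Z_i^*}=\mathbb E_{\pi_i^*}\min\Big\{1,\frac{W_{i+1}^*}{W_i^*}\Big\},\qquad
\mu_i^-=\frac{O_i}{Z_{i+1}^*}=\mathbb E_{\pi_{i+1}^*}\min\Big\{1,\frac{W_i^*}{W_{i+1}^*}\Big\}$$
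are at least $1/(10N^2)$. Their ratio is $Z_{i+1}^*/Z_i^*$.

The algorithm proceeds as follows.

1. Draw a starting state for $P_0$. For an antichain, the pairs $(x_v,\omega_v)$ are independent. Generate them one at a time, drawing $x_v$ by rejection from the uniform distribution with at most $L$ trials, and retain only the labels.
2. At each stage $i=0,\dots,k$, make $R^{11}$ runs of $T$ steps from the starting state. Average over their endpoints to estimate $\mu_i^+$, if $i<k$, and $\mu_{i-1}^-$, if $i>0$.
3. If $i<k$, accept each endpoint with probability $\min\{1,W_{i+1}^*/W_i^*\}$. The first accepted endpoint is the starting state for stage $i+1$.
4. Return $n!$ times the product of the estimated ratios $\mu_i^+/\mu_i^-$.

The algorithm stops with output 1 if step 1 fails or creates too many defects, if a starting state is missing or inadmissible, or if an estimate is zero. All random choices are implemented with $O(L)$ bits each, which changes the total variation distance negligibly.

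Up to negligible error, the first starting state has a distribution bounded by $2\pi_0^*$. If the endpoints at stage $i$ are independent draws from $\pi_i^*$, then one is accepted except with negligible probability. The first accepted endpoint has distribution
$$\min\{W_i^*,W_{i+1}^*\}/O_i\le10N^2\pi_{i+1}^* .$$
By induction, the sampling guarantee applies at every stage.

Hoeffding's inequality shows that all estimates have relative error at most $R^{-4}$, except with negligible probability. Their product therefore estimates $Z_k^*/Z_0^*$ with relative error $O(R^{-2})$. By (3) and (12), the output estimates $\ell(P)$ with relative error $O(R^{-2})$. Since $\epsilon\ge1/R$, it is within the required factor.

### Counting the Random Bits

Between coin flips, steps 1–4 retain only a constant number of sparse states, some counters, and a constant number of sums and products stored to $O(L)$ significant bits. The weights need not be stored, as they can be recomputed from the fixed anchor set and random string. The retained information is thus $\tilde O(|S|+q)=\tilde O(n/N)$ bits.

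Whether the output is accurate depends only on the final memory contents. We may therefore drive steps 1–4 by Nisan's generator, losing at most $1/100$ in success probability. The random bits are spent as follows.

| Purpose | Random bits |
|---|---|
| Anchors | $\tilde O(n/N)$ |
| String for all weight evaluations | $\tilde O(N^5+n/N)$ |
| Seed for steps 1–4 | $\tilde O(n/N)$ |

With $N=\lceil n^{1/6}\rceil$ the total is $\tilde O(n^{5/6})$, and the success probability is at least $0.9$. To reach $1-\delta$, take the median of $O(\log\delta^{-1})$ executions whose seeds come from a walk on an expander. This costs $O(\log\delta^{-1})$ further bits (Impagliazzo and Zuckerman 1989). We have proved our main result.

**Proposition 4.** *There is a randomized algorithm that, for every $n$-element poset and all $0<\epsilon,\delta\le1/2$, computes an $(\epsilon,\delta)$-approximation of the number of linear extensions in time polynomial in $n$, $\epsilon^{-1}$, and $\log\delta^{-1}$, using*
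$$O\big(n^{5/6}\log^{O(1)}(n/\epsilon)+\log\delta^{-1}\big)$$
*random bits.*

Before amplification, nine tenths of all seeds give an accurate output. The median over all seeds is therefore always accurate.

**Proposition 5.** *There is a deterministic algorithm that, for every $n$-element poset and all $0<\epsilon\le1/2$, approximates the number of linear extensions within a factor of $1+\epsilon$ in time $2^{O(n^{5/6}\log^{O(1)}(n/\epsilon))}$.*

## 6 Conclusions

We have shown that linear extensions can be counted approximately, in polynomial time, with polynomially fewer random bits than it takes in the worst case to specify one of them. The scheme is not intended for practical use, and we have made no attempt to reduce the degree of its running time.

The exponent $5/6$ balances the length $\tilde O(n/N)$ of a description against the seed length $\tilde O(N^5)$ for a soft integral. Any way to obtain gentler walls from equally short descriptions would improve both Propositions 4 and 5. Whether polylogarithmically many random bits suffice remains open; that would give a deterministic quasi-polynomial-time scheme.

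Proposition 1 uses no order structure. It is natural to ask which other polytopes with polynomially many facets have sparse descriptions of the kind constructed in Section 4.
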